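# Fixed Mixtures Match Adaptive Sampling in Multi-Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sampling lowers the cost of agnostic multi-distribution learning on $k$ sources from $\widetilde O(dk/\varepsilon^2)$ to $\widetilde O((d+k)/\varepsilon^2)$ examples. We ask whether adaptivity serves only to discover where to sample, or whether sampling must also react to the noise in the data already drawn. We show that discovery is all that is needed. There is a single one-round learner such that every instance has a mixture of its sources on which $\widetilde O((d+k)/\varepsilon^2)$ i.i.d. examples suffice. The proof rests on a hypercontractive inequality for bagging, which turns expectation bounds for stable learners into high-probability bounds.

Two conditions are essential. A mixture tuned to an instance at distance $\varepsilon/100$ from the true one can require $\Omega(dk/\varepsilon^2)$ examples. If examples do not carry the name of their source, then at small $\varepsilon$ even the best mixture can require $\Omega(\min\{d,k\}/\varepsilon^4)$. We also construct per-source quotas, of total size $\widetilde O((d+k\sqrt d)/\varepsilon^2)$, such that any sample sizes above the quotas suffice.

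## 1 Introduction

Training on data from many sources starts with a choice of proportions. In practice this choice is often tuned in a preliminary experiment and then frozen [XPD+23]. The sample-optimal algorithms of learning theory instead keep revising it as the data arrive. Revision can do two jobs. It can discover facts about the sources, such as which ones are hard. It can also repair accidents of the sample at hand, such as a source on which the current classifier happens to overfit. The first job could be done once, while the second would have to be repeated for every new dataset. We therefore ask:

> *Once the right proportions are known, is there anything left for adaptivity to do?*

Our setting is agnostic *multi-distribution learning* (MDL) [HJZ22]. A learner samples from $k$ distributions, and its largest error must be within $\varepsilon$ of the best achievable in a class of VC dimension $d$. Sampling all sources equally costs $\widetilde O(dk/\varepsilon^2)$ examples, whereas the optimal adaptive cost is $\widetilde\Theta((d+k)/\varepsilon^2)$ [ZZC+24]. Haghtalab, Montasser and Qiao [HMQ25] asked how many rounds this saving takes. They attained it in $\widetilde O(\sqrt k)$ rounds with an algorithm, LazyHedge, that maintains a growing *cap* on each source's sample size.

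The lower bounds of [HMQ25] all concern the first job. They hide a vector of difficulty levels or a list of critical indices, and one round suffices once the hidden object is revealed. It is not clear that a general instance has anything like difficulty levels. The final cap of LazyHedge is random, and its analysis certifies that cap only for the sample that produced it. A fresh sample may overfit on other sources and call for a different cap.

**Our Contributions and Results.** We prove that every instance has a *fixed* mixture on which one round achieves the adaptive rate $\widetilde O((d+k)/\varepsilon^2)$ (Theorem 1). The same learner serves all instances, and it is not told the mixture. We know of no earlier one-round bound below $\widetilde O(dk/\varepsilon^2)$, even with instance-dependent proportions.

We then examine what this guarantee depends on.

- The mixture must be tuned to the actual instance. Knowing every source up to total variation distance $\varepsilon/100$ can be worth nothing (Theorem 2).
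- The proportions need not be met exactly. Every instance has *quotas* above which the sample sizes may be arbitrary. Their total matches the adaptive rate when $d\ge k^2$, and a pilot experiment can find them (Theorem 3).
- The learner must see which source produced each example. Otherwise the dependence on accuracy becomes $1/\varepsilon^4$, and adaptivity does have a second job (Theorems 4 and 5).

The main technical tool concerns bagging. Suppose that one example can move a learner's predictions by at most $\varepsilon$, and that on some test distribution the expected amount by which its error exceeds a threshold is $O(\varepsilon)$. We show that bagging over a sample larger by two logarithmic factors makes this excess $O(\varepsilon)$ with high probability.

| Sampling scheme | Rounds | Sample complexity | Reference |
|---|---|---|---|
| Equal proportions | $1$ | $\widetilde O(dk/\varepsilon^2)$ | folklore |
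| Adaptive | $O(\log(k)/\varepsilon^2)$ | $\widetilde O((d+k)/\varepsilon^2)$ | [ZZC+24] |
| Adaptive | $\widetilde O(\sqrt k)$ | $\widetilde O((d+k)/\varepsilon^2)$ | [HMQ25] |
| Best fixed mixture | $1$ | $\widetilde O((d+k)/\varepsilon^2)$ | Theorem 1 |
| Mixture for a nearby instance | $1$ | $\Omega(dk/\varepsilon^2)$ | Theorem 2 |
| Any sizes above the quotas | $1$ | $\widetilde O((d+k\sqrt d)/\varepsilon^2)$ | Theorem 3 |
| Best fixed mixture, sources hidden | $1$ | $\widetilde\Theta(d_0/\varepsilon^2+\min\{d_0,k\}/\varepsilon^4)$ | Theorems 4, 5 |

*Table 1: Agnostic MDL under different sampling schemes. The last row is for finite classes, with $d_0$ the logarithm of the class size. Tildes hide polylogarithmic factors. The lower bounds hold in the ranges given in the theorems.*

### 1.1 Related Work

**Multi-Distribution Learning.** The realizable problem originates in [BHPQ17]. The agnostic sample complexity was determined in [HJZ22, Pen24, ZZC+24], and bounded label noise is studied in [HSJ26]. In all of these works, the learner avoids the product $dk$ by sampling adaptively.

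**Good Mixtures.** At the population level, minimax solutions minimize the risk on a worst-case mixture [SB22, TM25]. Thudi and Maddison [TM25] obtain a training method from this when the minimizer is unique. For classification error it is typically not unique, and sampling noise decides among near-minimizers that behave very differently on individual sources. Mansour, Mohri and Rostamizadeh [MMR08] used Brouwer's theorem to balance a combination of source predictors, and we use it in the same spirit. The Kiefer–Wolfowitz theorem [KW60], which gives a fixed design controlling the worst-case variance in linear regression, is a classical analogue of our result.

**Stability and Bagging.** Our base learner extends the stable learner of Dagan and Feldman [DF20], which runs exponential weights on a cover built from a small subsample. Its stability follows from strong convexity, as in [BE02, ZHWZ21]. Bagging [Bre96] is known to produce stability [SBW24], and training on subsamples followed by selection is known to boost confidence [YL22]. Selection does not help here, since every run may fail on some source. Hopkins, Impagliazzo and Ye [HIY25] average independent runs to make predictions replicable, which is the device behind our simplest $1/\varepsilon^4$ bound. Our inequality for bagging follows the tensorization proof of Bonami's inequality [Bon70]. That hypercontractivity on general product spaces can be restored by limiting the influence of individual coordinates is the theme of [KLLM24].

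## 2 Preliminaries

**Multi-Distribution Learning.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$. We take $\mathcal X$ countable to avoid questions of measurability. An *instance* consists of $k\ge2$ distributions $D_1,\dots,D_k$ on $\mathcal X\times\{0,1\}$, called sources.

As in [ZZC+24, HMQ25], the output may be randomized. A *classifier* $g:\mathcal X\to[0,1]$ predicts $1$ with probability $g(x)$. Its loss on $z=(x,y)$ is $\ell(g,z)=|g(x)-y|$, which is affine in $g$, and $L_i(g)=\mathbb E_{z\sim D_i}\ell(g,z)$. We call $g$ *$\varepsilon$-optimal* if
$$\max_i L_i(g)\le \mathsf{OPT}+\varepsilon,\qquad\text{where }\mathsf{OPT}=\inf_{h\in\mathcal H}\max_iL_i(h).$$
We identify a distribution $\pi$ on a finite set of hypotheses with its average, and write $\mathrm{KL}(\pi)$ for its divergence from the uniform distribution on that set. Throughout, $1/\varepsilon$ is a multiple of $4$ and $\delta\le0.1$.

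**Fixed Mixtures.** Let $\Delta$ be the probability simplex on $[k]$. For $w\in\Delta$, a draw from $P_w$ is a pair $(i,z)$ with $i\sim w$ and $z\sim D_i$. We call $i$ the *tag*, and write $D_w$ for the law of $z$.

**Definition 1.** A learner is *fixed-mixture $(\varepsilon,\delta)$-PAC* with $N$ samples if for every instance there is $w\in\Delta$ such that, given $N$ i.i.d. draws from $P_w$, it outputs an $\varepsilon$-optimal classifier with probability at least $1-\delta$. It is *source-blind* if it ignores the tags.

**Stability and Bagging.** A deterministic learner $A$ on $n$ examples is *$\varepsilon$-stable* if replacing one example changes its output by at most $\varepsilon$ at every point of $\mathcal X$. The learner $\mathrm{Bag}_m(A)$ arranges $nm$ examples in an $n\times m$ array. It returns the average output of $A$ over all ways of picking one entry from each row.

## 3 Fixed Mixtures for Agnostic MDL

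### 3.1 Overview of Upper Bound

**Theorem 1** (Informal version of Theorem A.1). *Algorithm 1 is fixed-mixture $(\varepsilon,\delta)$-PAC with $\widetilde O((d+k)/\varepsilon^2)$ samples.*

> **Algorithm 1: One-Round MDL**
>
> *Base learner $A_t$, for a level $t\in[0,2]$, on $2n$ tagged examples with $\varepsilon n$ an integer:*
>
> 1. Split the first $n$ examples into $1/\varepsilon$ equal blocks. For each block, form a set $G\subseteq\mathcal H$ with one hypothesis, chosen by a fixed rule, for each labeling that $\mathcal H$ induces on the block.
> 2. Let $(i_j,z_j)_{j\le n}$ be the last $n$ examples and let $\lambda=6/(\varepsilon n)$. For each $G$, find the saddle point $(\hat\pi,\hat u)$ of
> $$\Phi(\pi,u)=\frac1n\sum_{j=1}^n u_{i_j}\big(\ell(\pi,z_j)-t\big)+\lambda\,\mathrm{KL}(\pi)-\frac\lambda2\|u\|_2^2,$$
> minimizing over distributions $\pi$ on $G$ and maximizing over $u\in[0,1]^k$.
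> 3. Return the average of the $1/\varepsilon$ classifiers $\hat\pi$.
>
> *Final learner:* On one array of $2nm$ examples, compute $\mathrm{Bag}_m(A_t)$ for each $t\in\{0,\varepsilon,\dots,2\}$. Return the one whose largest per-source error on a held-out sample is smallest.

**Technical Overview.** The base learner minimizes a smoothed version of $\sum_iw_i(L_i-t)_+$. For $t$ slightly above $\mathsf{OPT}$, the expected excess of $L_i$ over $t$ is $O(\varepsilon)$ *on average* over $i\sim w$. This holds for every mixture that is not too small on any source. A fixed-point argument then gives a mixture on which the expected excess is $O(\varepsilon)$ on *each* source.

This is still far from the goal. Every run could have excess $k\varepsilon$ on one random source, which is exactly the kind of accident an adaptive learner would repair. Averaging independent runs removes it only at a polynomial cost in samples.

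Bagging instead averages exponentially many overlapping runs. Bounded differences control its fluctuations only to within $\varepsilon\sqrt{n/m}$, which is useless. We use a different consequence of stability: the function $f=\varepsilon+(L_i-t)_+$ changes by at most a *factor* of two when one example is replaced. On such functions bagging is hypercontractive. With $m$ polylogarithmic, the $(\log k)$-th moment norm of the bagged function is at most a constant times $\mathbb Ef$. A union bound over the sources finishes the proof.

### 3.2 Overview of Lower Bound

**Theorem 2** (Informal version of Theorem B.1). *Suppose the mixture is chosen from a description of the sources that is accurate to $\varepsilon/100$ in total variation. If $d\gg k\log(dk/\varepsilon)$, then $\Omega(dk/\varepsilon^2)$ samples are necessary.*

In the hard instance, the sources share a weak signal and each has a strong private bias. We nudge the shared signal against the private bias of a random source $j$. A classifier that follows the signal now gains nothing on source $j$. Correcting this takes $\Omega(d)$ bits of information that only source $j$ can supply, and the mixture was chosen without knowing $j$.

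## 4 From Mixtures to Quotas

The mixture in Theorem 1 is a fixed point, and the proof says nothing about what happens if some sources contribute extra examples. A closer analogue of the difficulty levels of [HMQ25] is a vector of minimum sample sizes.

**Definition 2.** Consider a learner that accepts one i.i.d. dataset of any size from each source. A vector $\bar n\in\mathbb N^k$ is a *quota vector* for an instance if, for every choice of sizes $N_i\ge\bar n_i$, the output is $\varepsilon$-optimal with probability at least $1-\delta$.

The learner is not told $\bar n$, so it cannot simply discard the surplus.

**Theorem 3** (Informal version of Theorem C.1). *There is a learner for which every instance has a quota vector of total size $\widetilde O((d+k\sqrt d)/\varepsilon^2)$. A pilot experiment finds one in $\widetilde O(1/\varepsilon)$ rounds, each of at most that size.*

The pilot starts every source at about $\sqrt d/\varepsilon^2$ examples. It doubles a source's allocation whenever that source has accumulated one unit of excess error, in the manner of online covering algorithms [BN09]. Only $\widetilde O(\sqrt d)$ doublings occur, so the resulting schedule has a short description. A later learner can try every such schedule on its own data and validate the results. By the bagging inequality, the pilot's schedule works again on the new data.

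## 5 Fixed Mixtures for Source-Blind Learners

### 5.1 Overview of Upper Bounds

**Theorem 4** (Informal version of Theorem D.1). *Source-blind fixed-mixture learning is possible with $\widetilde O(d/\varepsilon^4)$ samples. For finite classes it is also possible with $\widetilde O(\ln|\mathcal H|/\varepsilon^2+k/\varepsilon^4)$ samples.*

The first bound averages independent empirical risk minimizers at a fixed point. For the second, we add a small quadratic term to the loss. The $k$ errors of the resulting learner then fluctuate by only $O(\varepsilon)$ on average, and the argument of Section 3.1 applies.

### 5.2 Overview of Lower Bound

**Theorem 5** (Informal version of Theorem E.1). *If $\ln(1/\varepsilon)\le d<k$ and $\varepsilon\le O(1/d)$, then some class of VC dimension $d$ and size $(1+1/\varepsilon)^d$ requires $\Omega(d/\varepsilon^4)$ samples for source-blind fixed-mixture learning.*

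A source-blind learner cannot rule out that all sources equal $D_w$, so it must be an ordinary agnostic learner for $D_w$. In our instance this confines $w$ to an $\ell_1$ ball of radius $O(\varepsilon)$. From within that ball, the mixture has to convey $d$ parameters to precision $\varepsilon$.

Together with the standard $\Omega(d/\varepsilon^2)$ bound for one distribution, Theorems 4 and 5 give the last row of Table 1 whenever $\ln^2(1/\varepsilon)\lesssim\min\{d_0,k\}\lesssim1/\varepsilon$.

**Remark 1.** For source-blind learners, adaptivity helps even a sampler that knows the instance. Let the learner run exponential weights on $\mathcal H$, and draw each example from the source on which its current classifier is worst. By the regret bound and Azuma's inequality, the average classifier is $\varepsilon$-optimal after $O(\ln(|\mathcal H|/\delta)/\varepsilon^2)$ examples.

## 6 Discussion

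When examples carry their tags, the worst-case saving of adaptive sampling can be had from a mixture that depends only on the instance. The rounds counted in [HMQ25] are thus a cost of not knowing the instance. Without tags, reacting to noise is worth a further factor of up to $1/\varepsilon^2$.

Our learners are not computationally efficient, and the mixture of Theorem 1 is obtained non-constructively. Theorem 3 is constructive, but it has the additional term $k\sqrt d$, and its pilot uses about $1/\varepsilon$ times as many examples as the quotas it finds.

**Open Question 1.** *Is there a learner for which every instance has a quota vector of total size $\widetilde O((d+k)/\varepsilon^2)$? Can such a vector be found with that many samples?*

## A Upper Bound for Fixed Mixtures

All our upper bounds are proved with excess error $O(\varepsilon)$. Rescaling $\varepsilon$ by a constant gives the stated forms.

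**Theorem A.1.** *For every class of VC dimension $d$, Algorithm 1 with suitable parameters is fixed-mixture $(\varepsilon,\delta)$-PAC with*
$$O\!\left(\frac{d\log(d/\varepsilon)+k\log k}{\varepsilon^2}\cdot\log\frac1\varepsilon\cdot\log\frac k\delta\right)\text{ samples.}$$

The proof uses four lemmas.

### A.1 Hypercontractivity of Bagging

Let $Z$ be an $n\times m$ array of i.i.d. draws from a distribution $P$. For a function $f$ of $n$ examples, define
$$Bf(Z)=m^{-n}\sum_{l\in[m]^n}f(Z_{1,l_1},\dots,Z_{n,l_n}).$$
Norms are taken with respect to the corresponding powers of $P$.

**Lemma A.2.** *Let $f>0$ change by a factor of at most $2$ when one argument is replaced. If $1<p\le2\le q$ and $m\ge8q/(p-1)$, then $\|Bf\|_q\le\|f\|_p$.*

*Proof.* First let $n=1$, and normalize so that $\mathbb Ef=1$. Then $f\in[1/2,2]$ and $v:=\operatorname{Var}f\le1$. We use $x\le e^{x-1}$, and $e^x\le1+x+x^2$ for $|x|\le1$. Since $q\le m$,
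$$\mathbb E(Bf)^q\le\left(\mathbb Ee^{(q/m)(f-1)}\right)^m\le e^{q^2v/m}.$$
On $(0,2]$ we have $x^{p-2}\ge1/2$, so Taylor's theorem gives
$$x^p\ge1+p(x-1)+\tfrac14p(p-1)(x-1)^2.$$
Hence $\mathbb Ef^p\ge1+p(p-1)v/4\ge e^{p(p-1)v/8}$. It follows that
$$\|Bf\|_q\le e^{qv/m}\le e^{(p-1)v/8}\le\|f\|_p.$$

For $n>1$, let $Z'$ consist of rows $2,\dots,n$, and let $F(z,Z')$ be the result of bagging $f(z,\cdot)$ over $Z'$. For fixed $Z'$, any two values of $F(\cdot,Z')$ are within a factor of $2$. We apply the case $n=1$, then Minkowski's integral inequality (valid as $q\ge p$), and then the induction hypothesis:
$$\|Bf\|_q\le\big\|\,\|F\|_{L^p(z)}\big\|_{L^q(Z')}\le\big\|\,\|F\|_{L^q(Z')}\big\|_{L^p(z)}\le\|f\|_p.\qquad\blacksquare$$

**Lemma A.3.** *Let $A$ be $\varepsilon$-stable and trained on i.i.d. draws $S$ from any distribution. Let $L$ denote the error on any test distribution. Let $\tau\ge0$, $\beta\le e^{-2}$ and $m\ge8\ln(1/\beta)\ln(2/\varepsilon)$. With probability at least $1-\beta$,*
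$$L(\mathrm{Bag}_m(A))\le\tau+8\varepsilon+8\,\mathbb E\big(L(A(S))-\tau\big)_+.$$

*Proof.* Let $f(S)=\varepsilon+(L(A(S))-\tau)_+\in[\varepsilon,2]$. If $S$ and $S'$ differ in one example, then $f(S')\le f(S)+\varepsilon\le2f(S)$. Take $q=\ln(1/\beta)$ and $p=1+1/\ln(2/\varepsilon)$. By Lemma A.2,
$$\|Bf\|_q\le\|f\|_p\le\|f\|_1\left(\|f\|_\infty/\|f\|_1\right)^{(p-1)/p}\le e\|f\|_1.$$
Markov's inequality gives $Bf\le e^2\|f\|_1$ with probability at least $1-e^{-q}$. Since $L$ is affine, $L(\mathrm{Bag}_m(A))\le\tau+Bf$. $\blacksquare$

### A.2 A Fixed Point

The following form of Brouwer's theorem is standard.

**Lemma A.4.** *If $F:\Delta\to\mathbb R^k$ is continuous, then some $\mu\in\Delta$ has $\max_iF_i(\mu)=\langle\mu,F(\mu)\rangle$.*

*Proof.* The map sending $\mu$ to the Euclidean projection of $\mu+F(\mu)$ onto $\Delta$ has a fixed point. At that point, $\langle F(\mu),\nu-\mu\rangle\le0$ for every $\nu\in\Delta$. $\blacksquare$

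### A.3 The Base Learner

**Lemma A.5.** *The learner $A_t$ is $\varepsilon$-stable. Suppose that $t>\mathsf{OPT}+2\varepsilon$ and that $nw_i\ge4\ln(3k)/\varepsilon^2$ for all $i$. Then, with probability at least $1-\beta$ over $S\sim P_w^{2n}$,*
$$\sum_iw_i\big(L_i(A_t(S))-t-3\varepsilon\big)_+\le C_0\,\frac{d\ln n+\ln(1/\beta)}{\varepsilon n},$$
*where $C_0$ is an absolute constant.*

*Proof.* **Stability.** An example in the first half affects only one of the $1/\varepsilon$ classifiers being averaged.

Now replace an example in the second half, and fix $G$. Let $\Phi,\Phi'$ be the two objectives, with saddle points $(\pi,u)$ and $(\pi',u')$. Put $\rho^2=\|\pi-\pi'\|_1^2+\|u-u'\|_2^2$. Each objective is $\lambda$-strongly convex in $\pi$ for the $\ell_1$ norm, by Pinsker's inequality, and $\lambda$-strongly concave in $u$. Thus
$$\Phi(\pi',u)-\Phi(\pi,u')\ge\lambda\rho^2/2,\qquad\Phi'(\pi,u')-\Phi'(\pi',u)\ge\lambda\rho^2/2.$$
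In the sum of the two left-hand sides, only the terms of the old and the new example survive. Each contributes at most
$$\tfrac1n\big|u_i(\ell(\pi',z)-t)-u_i'(\ell(\pi,z)-t)\big|\le3\rho/n.$$
So $\rho\le6/(\lambda n)=\varepsilon$.

**Deviations.** Condition on the first half of the sample and fix one set $G$. Write $\hat R(\pi,u)$ for the first term of $\Phi$. Its mean is $R(\pi,u)=\sum_iu_iw_i(L_i(\pi)-t)$. Let
$$\Gamma=\max_{\pi,u}\Big(|\hat R(\pi,u)-R(\pi,u)|-2\varepsilon\langle u,w\rangle\Big).$$
The expression is convex in each argument, so the maximum is attained at some $h\in G$ and $u\in\{0,1\}^k$.

For a fixed such pair, $X=u_i(\ell(h,z)-t)$ satisfies $|X|\le2$ and $\mathbb EX^2\le4\langle u,w\rangle$. With $\theta=\varepsilon/4$,
$$\ln\mathbb Ee^{\pm\theta(X-\mathbb EX)}\le\theta^2\,\mathbb EX^2\le\theta\varepsilon\langle u,w\rangle.$$
Summing over $h$, $u$ and both signs gives
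$$\mathbb Ee^{\theta n\Gamma}\le2|G|\prod_{i=1}^k\left(1+e^{-\varepsilon^2nw_i/4}\right)\le4|G|.\tag{1}$$

**Accuracy.** Fix in advance $h^\star\in\mathcal H$ with $\max_iL_i(h^\star)\le t-2\varepsilon$. Let $h\in G$ agree with $h^\star$ on the block. The assumption on $w$ gives $\lambda\le2\varepsilon w_i$, so $\frac\lambda2\|u\|_2^2\le\varepsilon\langle u,w\rangle$. For every $u\in[0,1]^k$, the saddle property yields
$$R(\hat\pi,u)-3\varepsilon\langle u,w\rangle-\Gamma\le\Phi(\hat\pi,u)\le\Phi(h,\hat u)\le R(h,\hat u)+2\varepsilon\langle\hat u,w\rangle+\Gamma+\lambda\ln|G|.$$
Moreover,
$$R(h,\hat u)+2\varepsilon\langle\hat u,w\rangle\le\sum_iw_i\big(L_i(h)-L_i(h^\star)\big)_+\le\Pr_{D_w}[h\ne h^\star].$$
Maximizing over $u$ gives
$$\sum_iw_i\big(L_i(\hat\pi)-t-3\varepsilon\big)_+\le\Pr_{D_w}[h\ne h^\star]+2\Gamma+\lambda\ln|G|.\tag{2}$$

Sauer's lemma gives $\ln|G|\le d\ln n$. By [BEHW89], with probability $1-\beta'$, every hypothesis that agrees with $h^\star$ on $\varepsilon n$ i.i.d. points disagrees with it on mass $O((d\ln n+\ln(1/\beta'))/(\varepsilon n))$. By (1) and Markov's inequality, a bound of the same form holds for $\Gamma$.

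Take $\beta'=\varepsilon\beta/2$ and a union bound over the blocks, noting that $1/\varepsilon\le n$. The left side of (2) is convex in $\hat\pi$, so the bound passes to the average. $\blacksquare$

### A.4 Proof of Theorem A.1

Let $n$ be the least multiple of $1/\varepsilon$ with $\varepsilon^2n\ge\max\{8k\ln(3k),\,C_0(d+1)\ln n\}$. Let $m=\lceil8\ln(2k/\delta)\ln(2/\varepsilon)\rceil$. Let $t^\star$ be the least multiple of $\varepsilon$ that exceeds $\mathsf{OPT}+2\varepsilon$, so that $t^\star\le\mathsf{OPT}+3\varepsilon\le2$.

For $\mu\in\Delta$, set $w_i(\mu)=\mu_i/2+1/(2k)$ and
$$F_i(\mu)=\mathbb E_{S\sim P_{w(\mu)}^{2n}}\big(L_i(A_{t^\star}(S))-t^\star-3\varepsilon\big)_+.$$
Conditioning on the tags shows that $F_i$ is a polynomial in $\mu$. Lemma A.5 with $\beta=\varepsilon$ gives $\langle w(\mu),F(\mu)\rangle\le2\varepsilon$, and hence $\langle\mu,F(\mu)\rangle\le4\varepsilon$. By Lemma A.4, some $\mu$ has $F_i(\mu)\le4\varepsilon$ for all $i$. We use the mixture $w(\mu)$.

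Apply Lemma A.3 to each source, with $\tau=t^\star+3\varepsilon$ and $\beta=\delta/(2k)$. With probability at least $1-\delta/2$,
$$\max_iL_i(\mathrm{Bag}_m(A_{t^\star}))\le t^\star+43\varepsilon\le\mathsf{OPT}+46\varepsilon.$$
Every source has weight at least $1/(2k)$. By the Chernoff and Hoeffding bounds, $O(k\log(k/(\varepsilon\delta))/\varepsilon^2)$ held-out examples therefore estimate all errors of all $2/\varepsilon+1$ candidates to within $\varepsilon$, with probability at least $1-\delta/2$. The selected candidate is then $48\varepsilon$-optimal. The total sample size is $O(nm)$. $\blacksquare$

## B Lower Bound for Nearby Instances

Both lower bounds use the following consequence of the data-processing inequality. For distributions $P,Q$ and any event $E$,
$$\mathrm{KL}(P\|Q)\ge P(E)\ln\frac1{Q(E)}-\ln2.\tag{3}$$

**Theorem B.1.** *Let $\mathcal H=\{0,1\}^{[d]}$, $\gamma\in(0,1]$, $\varepsilon\le\gamma/128$ and $d\ge Ck\ln(dk/\varepsilon)/\gamma^2$, for a large constant $C$. Suppose a rule assigns a mixture to each reference instance. Suppose that a learner given $N$ tagged examples in these proportions is $\varepsilon$-optimal with probability at least $0.9$ whenever each true source is within total variation distance $\gamma\varepsilon$ of its reference. Then $N=\Omega(\gamma^4dk/\varepsilon^2)$.*

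*Proof.* Use labels $\pm1$, and rescale classifiers to vectors $g\in[-1,1]^d$. In this proof $\langle g,b\rangle=\frac1d\sum_xg_xb_x$. Let $D[b]$ have uniform marginal on $[d]$ and $\mathbb E[y\mid x]=b_x$. The error of $g$ on $D[b]$ is $(1-\langle g,b\rangle)/2$.

**The Instance.** Put $\rho=\gamma/8$. Draw $\theta,a_1,\dots,a_k\in\{\pm1\}^d$ and $j\in[k]$ uniformly and independently. Form $\theta'$ by replacing each $\theta_x$ with $-a_{j,x}$, independently with probability $\rho$. The reference and true sources are, respectively,
$$D[8\varepsilon(\theta+a_i/\rho)]\qquad\text{and}\qquad D[8\varepsilon(\theta'+a_i/\rho)].$$
All biases have absolute value at most $128\varepsilon/\gamma\le1$.

By Hoeffding's inequality, with probability at least $0.99$ the vectors $\theta$ and $\theta'$ differ on at most $\rho d$ coordinates and $\langle\theta,a_i\rangle\ge-\rho/4$ for all $i$. On this event, each true source is within $8\varepsilon\rho=\gamma\varepsilon$ of its reference. Also
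$$\langle\theta,\theta'+a_i/\rho\rangle\ge1-2\rho-\tfrac14\ge\tfrac12,$$
so $\mathsf{OPT}\le1/2-2\varepsilon$. An $\varepsilon$-optimal output has error at most $1/2-\varepsilon$ on source $j$. Hence, with probability at least $0.8$, the output satisfies
$$\langle g,a_j+\rho\theta'\rangle\ge\rho/4.\tag{4}$$

**Information Required.** Let $\Xi=(j,\theta',(a_i)_{i\ne j})$. Given $\Xi$, the coordinates of $a_j$ are independent with means $-\rho\theta'_x$. If $a_j$ is redrawn from this conditional law, independently of $g$, then (4) has probability at most $e^{-\rho^2d/32}$. By (3), the sample $S$ satisfies
$$I(a_j;S\mid\Xi)\ge I(a_j;g\mid\Xi)\ge\rho^2d/40-\ln2.$$

**Information Available.** Given their counts, the tags are in uniformly random order, so they contribute at most $k\ln(N+1)$. Given the tags and $\Xi$, only examples from source $j$ depend on $a_j$. Their expected number is $N/k$, because $j$ is independent of the reference instance. Each contributes at most its divergence from $D[0]$, which is at most $(128\varepsilon/\gamma)^2$. Therefore
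$$\frac{\rho^2d}{40}-\ln2\le k\ln(N+1)+\frac Nk\left(\frac{128\varepsilon}\gamma\right)^2.$$
We may assume $N\le dk/\varepsilon^2$. The condition on $d$ then gives $k\ln(N+1)+\ln2\le\rho^2d/80$, and the bound follows. $\blacksquare$

## C Upper Bound for Quotas

**Theorem C.1.** *For every class of VC dimension $d$ there are a learner, a pilot algorithm and a number $Q=\widetilde O((d+k\sqrt d)/\varepsilon^2)$ with the following property. On every instance, the pilot uses $\widetilde O(1/\varepsilon)$ rounds of at most $Q$ examples each. With probability at least $1-\delta$, it outputs a quota vector for the learner of total size at most $Q$.*

*Proof.* Let $\Lambda=\lceil C_1\ln(dk/(\varepsilon\delta))\rceil$, and set
$$T=\frac\Lambda\varepsilon,\qquad b=\frac{\Lambda\lceil\sqrt d\rceil}{\varepsilon^2},\qquad W_{\max}=kb+\frac{4C_0d\Lambda^2}{\varepsilon^2}.$$
For a large constant $C_1$ we have $W_{\max}\le2^\Lambda$. We will exclude $\operatorname{poly}(k,\Lambda,1/\varepsilon)$ events of probability $O(e^{-\Lambda})$ each. Their total probability is at most $\delta$.

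An *allocation* is a vector $a$ of $k$ positive multiples of $b$. Write $|a|=\sum_ia_i$, let $S_a$ consist of $2|a|$ draws from $P_{a/|a|}$, and put
$$F_i(t,a)=\mathbb E\big(L_i(A_t(S_a))-t-5\varepsilon\big)_+.$$

**The Pilot.** A *run at level $t$* starts with $\sigma_1=\dots=\sigma_k=0$. In each round $s=1,\dots,T$ it does the following.

1. Set $a^{(s)}_i=b\,2^{\lfloor\sigma_i\rfloor}$, and compute $g^{(s)}=A_t(S_{a^{(s)}})$ on fresh examples.
2. Compute an estimate $\hat L_i$ of each $L_i(g^{(s)})$ from $\Lambda/\varepsilon^2$ further examples of source $i$.
3. Add $(\hat L_i-t-4\varepsilon)_+$ to each $\sigma_i$. Abort if $W:=\sum_ib\,2^{\sigma_i}$ exceeds $W_{\max}$.

By Hoeffding's inequality, we may assume all estimates are accurate to within $\varepsilon$.

We claim that runs with $t\ge t^\star$ do not abort, where $t^\star$ is as in Appendix A.4. Use $2^x\le1+x$ on $[0,1]$, and Lemma A.5 with $\beta=e^{-\Lambda}$ and $n=|a^{(s)}|\le2^\Lambda$. One round increases $W$ by at most
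$$2\sum_ia_i^{(s)}\big(L_i(g^{(s)})-t-3\varepsilon\big)_+\le4C_0d\Lambda/\varepsilon.$$
Since $W$ starts at $kb$, the claim follows.

The pilot runs a binary search over $\{0,\varepsilon,\dots,2\}$. This finds a level $t$ whose run did not abort, and such that either $t=0$ or the run at $t-\varepsilon$ aborted. Thus $t\le t^\star$.

**The Schedule Is Good in Expectation.** In any run, $X_i^{(s)}=(L_i(g^{(s)})-t-5\varepsilon)_+$ lies in $[0,1]$ and has conditional mean $F_i(t,a^{(s)})$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process
$$\exp\Big(\sum_{s'\le s}\big(F_i(t,a^{(s')})/2-X_i^{(s')}\big)\Big)$$
is a supermartingale. We may therefore assume that it ends below $e^\Lambda$. If the run does not abort, then $\sum_sX_i^{(s)}\le\sigma_i\le\Lambda$. The selected run thus satisfies
$$\frac1T\sum_{s=1}^TF_i(t,a^{(s)})\le\frac{4\Lambda}T=4\varepsilon\qquad\text{for all }i.\tag{5}$$

**The Schedule Has a Short Description.** The sequence $(a^{(s)})_{s\le T}$ is determined by the pairs $(i,s)$ at which a coordinate doubles. Their number is at most
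$$\sum_i\lfloor\sigma_i\rfloor\le\sum_i(2^{\sigma_i}-1)\le\frac{W_{\max}-kb}b\le J:=\lceil4C_0\Lambda\sqrt d\rceil.$$
So the schedule belongs to a known family of at most $(kT+1)^J$ schedules. The pilot outputs
$$\bar n_i=V+4m\,a_i^{(T)},\qquad\text{where }V=\left\lceil\frac{J\ln(kT+1)+\Lambda}{\varepsilon^2}\right\rceil,\quad m=\lceil8\Lambda\ln(2/\varepsilon)\rceil.$$
Both $\sum_i\bar n_i$ and the size of each round are at most $Q:=kV+4mW_{\max}$, which has the stated order.

**The Learner.** The learner holds out $V$ examples from each source. For each level $t$ and each allocation $a$ occurring in the family, it draws $2m|a|$ tags from $a/|a|$. It attaches examples to them by reading the remaining datasets from the start, and computes $g_{t,a}=\mathrm{Bag}_m(A_t)$ on the result. If a dataset runs out, $g_{t,a}$ is an arbitrary fixed hypothesis.

The candidates are the averages $\frac1T\sum_sg_{t,a^{(s)}}$, over all levels and all schedules in the family. The learner returns the candidate whose largest held-out error is smallest.

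Fix a pilot outcome satisfying (5), and take fresh datasets of any sizes $N_i\ge\bar n_i$. For the analysis, extend them to infinite i.i.d. sequences. Each simulated sample is then exactly i.i.d. from $P_{a/|a|}$. For an allocation $a$ in the pilot's schedule, tag $i$ occurs more than $4ma_i$ times with probability at most $e^{-2ma_i/3}\le e^{-\Lambda}$. So we may assume that these simulations never use the extension.

Apply Lemma A.3 with $\beta=e^{-\Lambda}$ to each pair $(i,s)$. The union bound needs no independence across $s$. By (5), the candidate for the pilot's level and schedule has error at most
$$t+5\varepsilon+8\varepsilon+32\varepsilon\le\mathsf{OPT}+48\varepsilon$$
on every source. By Hoeffding's inequality and the choice of $V$, the held-out errors of all candidates are accurate to within $\varepsilon$. The output is therefore $50\varepsilon$-optimal. $\blacksquare$

## D Upper Bounds for Source-Blind Learners

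**Theorem D.1.** *There are source-blind fixed-mixture $(\varepsilon,\delta)$-PAC learners with*

*(a) $O(d\log(k/\delta)/\varepsilon^4)$ samples, for every class of VC dimension $d$;*

*(b) $O\big((\ln|\mathcal H|/\varepsilon^2+k/\varepsilon^4)\log(1/\varepsilon)\log(k/\delta)\big)$ samples, for every finite class.*

We use the entropy method in the following form.

**Lemma D.2.** *Let $W$ be a function of independent variables $z_1,\dots,z_n$, and let $W^{-j}$ be any function of the variables other than $z_j$. Suppose that $|W-W^{-j}|\le c$ for all $j$ and $\sum_j(W-W^{-j})^2\le v$, surely. Then $\ln\mathbb Ee^{\theta(W-\mathbb EW)}\le v\theta^2$ for $0<\theta\le1/c$.*

*Proof.* Let $\phi(x)=e^x-x-1$. The modified log-Sobolev inequality [BLM13, Theorem 6.6] states that
$$\operatorname{Ent}(e^{\theta W})\le\sum_j\mathbb E\big[e^{\theta W}\phi(-\theta(W-W^{-j}))\big].$$
Since $\phi(x)\le x^2$ on $[-1,1]$, the right side is at most $v\theta^2\,\mathbb Ee^{\theta W}$. Equivalently, the derivative of $\theta^{-1}\ln\mathbb Ee^{\theta W}$ is at most $v$. Integrate from $0$. $\blacksquare$

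*Proof of Theorem D.1(a).* Let $F_i(w)$ be the expected error on source $i$ of an empirical risk minimizer trained on $O(d/\varepsilon^2)$ examples from $D_w$. The standard VC bound gives $\langle w,F(w)\rangle\le\mathsf{OPT}+\varepsilon$. By Lemma A.4, some $w$ has $F_i(w)\le\mathsf{OPT}+\varepsilon$ for all $i$. Average $\lceil\ln(k/\delta)/\varepsilon^2\rceil$ independent runs and apply Hoeffding's inequality. $\blacksquare$

*Proof of Theorem D.1(b).* Let $n=\lceil\ln|\mathcal H|/\varepsilon^2+k/\varepsilon^4\rceil$ and $\lambda=6/(\varepsilon n)$. Fix $w$, and draw $(i_j,z_j)_{j\le n}$ from $P_w$. For $s\in\{-1,0,1\}^k$ and a distribution $\pi$ on $\mathcal H$, define
$$\varphi_{s,j}(\pi)=(1+\varepsilon^2s_{i_j})\,\ell(\pi,z_j)+\varepsilon\,\ell(\pi,z_j)^2,\qquad J_s(\pi)=\frac1n\sum_j\varphi_{s,j}(\pi)+\lambda\,\mathrm{KL}(\pi).$$
Let $\pi_s$ be the minimizer of $J_s$ and $V_s$ the minimum. The base learner outputs $\pi_0$, which does not use the tags. The other values of $s$ serve only the analysis.

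Each $\varphi_{s,j}$ is convex and $3$-Lipschitz in $\ell_1$, and $J_s$ is $\lambda$-strongly convex. As in Lemma A.5, deleting or replacing one term moves $\pi_s$ by at most $6/(\lambda n)=\varepsilon$ in $\ell_1$. In particular, the base learner is $\varepsilon$-stable.

**Errors as Differences of Optimal Values.** Let $M_i=\frac1n\sum_{j:i_j=i}\ell(\pi_0,z_j)$. For $s\in\{\pm1\}^k$, put
$$W_s=V_s-V_0,\qquad\xi_j=\ell(\pi_s,z_j)-\ell(\pi_0,z_j),\qquad r^2=\frac1n\sum_j\xi_j^2.$$
The quadratic term gives $J_0(\pi_s)\ge V_0+\varepsilon r^2$. Together with Cauchy–Schwarz and $V_s\le J_s(\pi_0)$, this yields
$$\varepsilon^2\langle s,M\rangle+\varepsilon r^2-\varepsilon^2r\le W_s\le\varepsilon^2\langle s,M\rangle.$$
Hence
$$r\le\varepsilon\qquad\text{and}\qquad0\le\varepsilon^2\langle s,M\rangle-W_s\le\varepsilon^3.\tag{6}$$

**Concentration.** A superscript $-j$ denotes deletion of the $j$-th term, keeping the factor $1/n$. Evaluating each objective at the other's minimizer gives
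$$\varphi_{s,j}(\pi_s)\le n(V_s-V_s^{-j})\le\varphi_{s,j}(\pi_s^{-j})\le\varphi_{s,j}(\pi_s)+3\varepsilon.$$
The same holds for $s=0$, and $|\varphi_{s,j}(\pi_s)-\varphi_{0,j}(\pi_0)|\le2|\xi_j|+\varepsilon$. Therefore
$$|W_s-W_s^{-j}|\le\frac{2|\xi_j|+4\varepsilon}n\le\frac3n,\qquad\sum_j(W_s-W_s^{-j})^2\le\frac{40\varepsilon^2}n,$$
where the last step uses (6). Apply Lemma D.2 with $\theta=\varepsilon n$ and sum the exponential moments over $s\in\{\pm1\}^k$:
$$\mathbb E\max_s(W_s-\mathbb EW_s)\le\frac{k}{\varepsilon n}+40\varepsilon^3\le41\varepsilon^3.$$
By (6), $\mathbb E\|M-\mathbb EM\|_1\le42\varepsilon$.

**Population Errors.** Hoeffding's lemma, applied to all pairs $(h,s)\in\mathcal H\times\{\pm1\}^k$, gives
$$\mathbb E\sum_i|M_i-w_iL_i(\pi_0)|\le\sqrt{2\ln(2^k|\mathcal H|)/n}\le2\varepsilon.$$
Write $\tau_i=\mathbb EL_i(\pi_0)$. It follows that $\sum_iw_i\,\mathbb E|L_i(\pi_0)-\tau_i|\le46\varepsilon$.

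For a hypothesis $h^\star$ attaining $\mathsf{OPT}$, we have $\sum_iM_i\le V_0\le J_0(h^\star)$ and $\mathbb EJ_0(h^\star)\le\mathsf{OPT}+7\varepsilon$. Hence $\sum_iw_i\tau_i\le\mathsf{OPT}+9\varepsilon$.

The functions $F_i(w)=\tau_i+8\,\mathbb E(L_i(\pi_0)-\tau_i)_+$ are continuous, and we have shown that $\langle w,F(w)\rangle\le\mathsf{OPT}+O(\varepsilon)$ for every $w$. Choose $w$ by Lemma A.4. Bag the base learner, and apply Lemma A.3 to source $i$ with $\tau=\tau_i$ and $\beta=\delta/k$. $\blacksquare$

## E Lower Bound for Source-Blind Learners

**Theorem E.1.** *Let $\varepsilon$ be below a small constant, and let $\ln(1/\varepsilon)\le d\le\min\{k-1,\,1/(48\varepsilon)\}$. There is a class of VC dimension $d$ and size $(1+1/\varepsilon)^d$ for which every source-blind fixed-mixture $(\varepsilon,0.1)$-PAC learner needs $N=\Omega(d/\varepsilon^4)$ samples.*

*Proof.* **The Instances.** Let $\mathcal X=([d]\times[1/\varepsilon])\cup\{\bot\}$. For $a\in\{0,\varepsilon,\dots,1\}^d$, put $h_a(j,r)=\mathbb 1[\varepsilon r\le a_j]$ and $h_a(\bot)=0$. These hypotheses form a product of $d$ threshold classes, so the VC dimension is $d$.

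Each grid point $a\in[1/4,3/4]^d$ defines an instance. There are at least $(2\varepsilon)^{-d}$ such points. Below, $\bar a$ is the mean of the coordinates of $a$, and $r$ is always uniform.

- Source $j\in[d]$ gives $((j,r),0)$ with probability $1/3$. Otherwise it gives $(\bot,y)$ with $y\sim\mathrm{Bernoulli}((1-a_j)/2)$.
- Source $0$ gives $((j,r),1)$, with $j$ uniform, with probability $1/3$. Otherwise it gives $(\bot,y)$ with $y\sim\mathrm{Bernoulli}(\bar a/2)$.

The remaining sources are copies of source $0$, and we count their weight in $w_0$.

For a classifier $g$, let $g_j$ be its average on $\{j\}\times[1/\varepsilon]$, and let $e_j=g_j-a_j$. Predicting $0$ at $\bot$ is best for every source, so
$$L_j(g)\ge\frac{1+e_j}3,\qquad L_0(g)\ge\frac{1-\bar e}3,\tag{7}$$
with equality when $g(\bot)=0$. Thus $h_a$ shows that $\mathsf{OPT}\le1/3$. An $\varepsilon$-optimal $g$ has $e_j\le3\varepsilon$ for all $j$ and $\bar e\ge-3\varepsilon$. It follows that
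$$\|e\|_1\le9\varepsilon d,\qquad\|e\|_\infty\le6\varepsilon d\le1/8.\tag{8}$$

**The Mixture Is Nearly Forced.** Let $w$ be the mixture for instance $a$, and put $x_j=w_j-w_0/d$. The learner's input has the same law on the instance whose sources all equal $D_w$. Both success events have probability at least $0.9$. So some $g$ is $\varepsilon$-optimal for instance $a$ and also within $\varepsilon$ of the best hypothesis on $D_w$.

By (7) and (8), the error of this $g$ on $D_w$ is at least
$$\frac13+\frac13\sum_jx_je_j\ge\frac13-\frac{\|x\|_1}{24}.$$
The hypothesis with parameters $\mathbb 1[x_j\le0]$ has error at most $1/3-\|x\|_1/12$. Hence $\|x\|_1\le24\varepsilon$. Since $\sum_jx_j=1-2w_0$, we obtain
$$\sum_{j=1}^d\left|w_j-\frac1{2d}\right|\le36\varepsilon.\tag{9}$$

**Few Mixtures Are Distinguishable.** We may assume $1\le N\le d/\varepsilon^4$. Ignoring the uninformative coordinate $r$, the law $D_w$ is a distribution $p_a$ on $2d+2$ outcomes. For each outcome $c$, let
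$$K_c=\lfloor\sqrt{Np_a(c)}\rfloor+1,\qquad\tilde q_c=K_c^2/N.$$
Let $q_K$ be the normalization of $\tilde q$. We have $0\le\tilde q_c-p_a(c)\le2K_c/N$. Using $\ln y\le y-1$ twice,
$$\mathrm{KL}(p_a\|q_K)=\sum_cp_a(c)\ln\frac{p_a(c)}{\tilde q_c}+\ln\sum_c\tilde q_c\le\sum_c\frac{(\tilde q_c-p_a(c))^2}{\tilde q_c}\le\frac{16d}N.$$
By (3), if the learner receives $N$ examples from $q_K$ instead, its output is still $\varepsilon$-optimal for instance $a$ with probability at least $e^{-20d}$.

Next we count the possible vectors $K$. An $\ell_1$ ball of radius $R$ around a point of $\mathbb Z^d$ contains at most $(2e(1+R/d))^d$ integer points. The outcome "row $j$, label $0$" has probability $w_j/3$. By (9), the $d$ corresponding entries of $K$ lie in a fixed such ball of radius $d+36\varepsilon\sqrt{Nd}$.

The $d$ outcomes "row $j$, label $1$" share one value of $K_c$, and there are two outcomes at $\bot$. These three values have at most $(\sqrt N+1)^3=e^{O(d)}$ possibilities, because $d\ge\ln(1/\varepsilon)$. The number of vectors $K$ is therefore at most
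$$e^{O(d)}\big(1+\varepsilon\sqrt{N/d}\big)^d.$$

**Counting Instances.** By (8) and the same bound on integer points, one classifier is $\varepsilon$-optimal for at most $e^{O(d)}$ instances. For a fixed $K$, the success probabilities under $q_K$, summed over all $a$, are thus at most $e^{O(d)}$. Each instance that produces $K$ contributes at least $e^{-20d}$ to this sum, so at most $e^{O(d)}$ instances produce it. Consequently
$$(2\varepsilon)^{-d}\le e^{O(d)}\big(1+\varepsilon\sqrt{N/d}\big)^d.$$
Taking $d$-th roots gives $\varepsilon\sqrt{N/d}=\Omega(1/\varepsilon)$ for small $\varepsilon$, that is, $N=\Omega(d/\varepsilon^4)$. $\blacksquare$
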